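# A DECOMPOSITION ALGORITHM FOR BOUNDED MIXED INTEGER PROBLEMS OF FIXED STATE DIMENSION. LOWER BOUNDS IN TIME QUASI-POLYNOMIAL IN THE SHORTEST CERTIFICATE

Claude

*Autonomous unpublished manuscript*

Abstract – We consider bounded rational mixed integer linear problems whose blocks form a tree and communicate through a fixed number $d$ of state variables. A lower bound may be certified by an outer branch and bound tree, piecewise affine Benders cuts at its leaves, and inner trees that verify the cuts by branching on variables. We give one randomized algorithm that proves every bound having such a certificate in expected time $s^{O(\log s)}$, where $s$ bounds the lengths of the certificate and the input. This time includes all work in the subproblems, and no tolerance is involved. It is polynomial in $s$ when each block has a bounded number of integer variables. In particular, with a fixed number of constraints, the time is polynomial in the input and the size of the smallest variable branching tree. The core of the method is a reduction that makes $s^{O(d)}$ calls to a subproblem solver, and the order of this exponent is optimal for such reductions. For stagewise independent problems with bounded shared cuts, the reduction holds with an additive error, which cannot be removed in polynomial time unless NP = RP.

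Keywords: Benders decomposition, perturbation region, branch and bound, instance optimality, mixed integer linear problem.

## 1. INTRODUCTION

Benders decomposition [5] replaces the cost of later stages by cuts on the variables that connect the stages. When later stages contain integer variables, each cut must itself be justified, usually by branch and bound (B&B). Cerisola and Ramos [8] proposed to restrict the lagrangean subproblems to a perturbation region and to interleave branching with the choice of multipliers. Their aim was a finite exact method that explores few nodes over its whole run. Convexification alone does not achieve this, as section 4 shows. The underlying question remains: how close can one algorithm come to the total work of the best choice of regions, cuts and branchings?

Later work has largely addressed convergence. Lagrangean cuts are exact for binary states [24]. General states can be handled with B&B dual functions [22], augmented lagrangean cuts [1], scaled cuts [18] or ReLU cuts [13]. For fixed state dimension, Zhang and Sun [23] bound the number of iterations polynomially in the number of stages and the inverse tolerance. Such bounds count the resolution of a subproblem as one step. That step may take exponential time even when other cuts would have been cheap to verify.

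Polynomial total time is possible for two stages when the state and the blocks have fixed size [12]. For many stages it is not, unless P = NP, since the knapsack problem is a chain of one-variable blocks with a scalar state. One therefore looks for guarantees relative to the instance. These have been studied for a single tree [4,15], where the recursion of [3,14] comes within a quasi-polynomial of the smallest size. We know of no corresponding result for the total work of a decomposition method.

We prove the following for bounded rational problems with fixed state dimension $d$. Throughout, $s$ is at least the input length.

- **Any solver (Theorem 1).** Suppose some system of piecewise affine cuts of length at most $s$ proves a bound, and a given solver succeeds on its subproblems and on their subregions. Then that bound is reached with high probability using $s^{O(d)}$ solver calls and polynomial extra time. The cuts are not supplied.
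- **All variable branchings (Theorem 2).** Any bound with a certificate of length at most $s$, made of an outer tree, such cuts and inner trees, is reached in expected time $s^{O(\log s)}$. The time is polynomial if each block has a bounded number of integer variables.
- **Shared cuts (Theorem 3).** For stagewise independent data and bounded cuts, Theorem 1 holds up to an additive error, without expanding the scenario tree.
- **Optimal exponent (Theorem 4).** An algorithm that sees the blocks only through the solver needs $s^{\Omega(d)}$ calls.

These statements concern lower bounds, and hence proofs of optimality. Finding a solution needs a further hypothesis, given in Corollary 2.

Several tools are borrowed. The reweighting comes from Clarkson [11] and Brönnimann and Goodrich [6], and the random partitions from Clarkson [10]. Refining a relaxation along a spurious solution follows [9]. The minimum and maximum construction in section 5.2 adapts feasible interpolation [21], which was applied to B&B in [16].

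Section 2 defines cut systems and solvers. Section 3 gives the algorithm and its analysis, and section 4 an example. Section 5 treats B&B, and section 6 shared cuts. The appendices contain the two impossibility results.

## 2. PERTURBATION REGIONS AND CUT SYSTEMS

Let $\mathcal N$ be a tree of *blocks* with root $\rho$. Block $n$ has parent $a(n)$ and children $C(n)$. Consider

$$
(P)\qquad z^*=\min\Big\{\sum_{n\in\mathcal N}c_ny_n:\ (x_{a(n)},x_n,y_n)\in Y_n,\ n\in\mathcal N\Big\},
\tag{2.1}
$$

where

$$Y_n=\{(x,x',y)\in P_n:\ y_j\in\mathbb Z,\ j\in J_n\}.$$

Here $x,x'\in\mathbb R^d$ are the incoming and outgoing states, with $d\ge1$. Each $P_n$ is a rational polytope with explicit bounds on all variables, and $P_\rho$ fixes the incoming state of the root to zero. Integer states are modelled by copying them into $y$. Scenario probabilities are included in the costs. An infeasible problem has $z^*=+\infty$.

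The input includes a positive integer $U$ that bounds the absolute value of every state coordinate and also bounds $\sum_n\max_{P_n}|c_ny|$. Let $\ell\ge2$ be the input length, so that $d,|\mathcal N|\le\ell$ and $U\le2^\ell$. Only $d$ is fixed. The tree and the sizes of the blocks are arbitrary.

Following [8], we work with the generalized graph of a block,

$$G_n=\{(x,x',c_ny):(x,x',y)\in Y_n\}\subset\mathbb R^{2d+1}.\tag{2.2}$$

### 2.1. Cut systems

A *region* is the solution set of finitely many rational linear inequalities, each of which may be strict. A *cut system* of value $z\in\mathbb Q$ specifies, for each block $n$:

- a finite partition $\Sigma_n$ of its outgoing state space $\mathbb R^d$ into regions;
- for each child $m$, a function $\psi_m$ that on each region of $\Sigma_n$ is rational affine, identically $+\infty$, or identically $-\infty$.

For the root set $\psi_\rho\equiv z$ and $\Sigma_{a(\rho)}=\{\mathbb R^d\}$. Write $\Psi_n=\sum_{m\in C(n)}\psi_m$. An empty sum is zero, and a sum containing $+\infty$ is $+\infty$. The *length* of the system is the number of bits needed to list $z$, all the inequalities and all the pieces.

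For $\sigma\in\Sigma_{a(n)}$ and $\sigma'\in\Sigma_n$, the *violation region* is

$$R(n,\sigma,\sigma')=\{(x,x',r):x\in\sigma,\ x'\in\sigma',\ r+\Psi_n(x')<\psi_n(x)\}.\tag{2.3}$$

The system is *valid* if every violation region of every block $n$ misses $G_n$. In that case, induction from the leaves shows that in any feasible solution the subtree of $n$ costs at least $\psi_n(x_{a(n)})$. Hence $z^*\ge z$.

For finite pieces, checking (2.3) is a lagrangean subproblem over a constrained perturbation region. The value $+\infty$ expresses a feasibility cut. The value $-\infty$ lets a block ignore states that its parent cannot produce.

### 2.2. Subproblem solvers

A *solver* receives a block $n$ and a region $R$ and answers "empty" or "unknown". It may answer "empty" only if $G_n\cap R=\emptyset$. It *settles* a cut system if it answers "empty" for every region contained in a violation region of the submitted block.

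An exact solver settles every valid system. As another example, take B&B with a node limit that always bisects the range of the first unfixed integer variable. Shrinking $R$ can only shrink its tree. It therefore settles every system whose violation regions it refutes within the limit. Section 5.3 gives a solver that competes with all variable branching rules.

## 3. DECOMPOSITION ALGORITHM

The algorithm receives an integer $s\ge\ell$. Put $D=d+1$ and $\Omega=[-U,U]^D$.

### 3.1. Links

A block $n$ with children $m_1,\dots,m_k$ is given $k+2$ *links*, each a copy of $\Omega$.

- A point $(x,\theta)$ of link $n$ represents an incoming state of $n$ and the cost of its subtree.
- A point $(x,\theta)$ of link $(n,j)$, for $0\le j\le k$, represents an outgoing state of $n$ and the total cost of the subtrees of $m_1,\dots,m_j$.

There are fewer than $3s$ links.

### 3.2. Random partitions

Let $\mathcal H$ be the set of affine functions on $\mathbb R^D$ with integer coefficients of absolute value at most $2^{8s}$. Then

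$$|\mathcal H|\le2^\Lambda,\qquad \Lambda=(D+1)(8s+2).$$

A function *crosses* a set if its sign, in $\{-,0,+\}$, is not constant on that set. We use two published results, both for fixed dimension.

**Triangulation** [10; 20, section 6.5]. Given $\mu$ rational affine functions, the bottom-vertex triangulation of their arrangement in $\Omega$ can be computed in polynomial time. It partitions $\Omega$ into relatively open simplices of dimensions $0,\dots,D$, none crossed by a given function. Every vertex is the intersection of $D$ hyperplanes, taken from the given zero sets and the facets of $\Omega$.

There are at most $2^{D+1}(2\mu+4D)^D$ simplices. Indeed, a full-dimensional simplex is determined by a maximal chain of faces, and such a chain is determined by $D$ ordered hyperplanes and $D$ choices of side. All other simplices are faces of these.

**Counting** [2]. The integer points of a rational polytope can be counted in polynomial time.

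### 3.3. Outline of the algorithm

The number of iterations is a parameter $I\ge\Lambda$. Set

$$\delta=\frac{\Lambda}{2I},\qquad
\mu=\Big\lceil\delta^{-1}\big(D(D+1)\Lambda+s+1+\log_2(3sI)\big)\Big\rceil.\tag{3.1}$$

Each link $e$ has a weight $w_e(h)$ for every $h\in\mathcal H$, initially 1. Repeat the following steps $I$ times and return the largest bound obtained.

**Step 1. (Partition.)** At each link draw $\mu$ independent functions with probabilities proportional to their weights, and compute the triangulation.

**Step 2. (Backward pass.)** From the leaves to the root, determine which simplices *survive*.

(a) A simplex of link $(n,0)$ survives if it contains a point with $\theta=0$.

(b) A simplex $\kappa$ of link $(n,j)$, $j\ge1$, survives if there are surviving simplices $\kappa'$ of $(n,j-1)$ and $\kappa''$ of $m_j$ for which the following system has a solution:

$$(x,\theta')\in\kappa',\qquad(x,\theta'')\in\kappa'',\qquad(x,\theta'+\theta'')\in\kappa.\tag{3.2}$$

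(c) A simplex $\kappa$ of link $n$ survives if, for some surviving $\kappa'$ of link $(n,k)$, the solver answers "unknown" on block $n$ and the region

$$R(\kappa,\kappa')=\{(x,x',\theta-\theta'):(x,\theta)\in\kappa,\ (x',\theta')\in\kappa'\}.\tag{3.3}$$

In (b) and (c), store one choice of simplices that made $\kappa$ survive. Call them its *supports*.

**Step 3. (Bound.)** Let $\zeta$ be the infimum of $\theta$ over the surviving simplices of link $\rho$. If none survives, return $+\infty$.

**Step 4. (Forward pass.)** Select a surviving simplex of link $\rho$ whose infimum is $\zeta$. Select its supports, their supports, and so on. This selects one simplex $\kappa_e$ at every link $e$.

**Step 5. (Reweighting.)** At each link $e$, double the weight of every function that crosses $\kappa_e$.

### 3.4. Convergence proof

**Lemma 1.** In every iteration, $\zeta\le z^*$.

*Proof.* A feasible solution determines a point of $\Omega$ at each link, as described in section 3.1. The simplices containing these points survive, by induction in the order of step 2. This is immediate for (a) and (b). For (c), the region (3.3) contains $(x_{a(n)},x_n,c_ny_n)\in G_n$, so the solver cannot answer "empty". At link $\rho$, the last coordinate of the point is the cost of the solution. ∎

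**Lemma 2.** With probability at least $1-2^{-s-1}$, the following holds for every link $e$ and every $h\in\mathcal H$: the function $h$ crosses the simplex selected at $e$ in fewer than $2\Lambda$ iterations.

*Proof.* Fix a link and an iteration, and condition on the past. Call a simplex *heavy* if the functions crossing it carry more than a fraction $\delta$ of the weight.

The facets of $\Omega$ are zero sets of members of $\mathcal H$. Thus at most $2^{D\Lambda}$ points can occur as vertices, and at most $2^{D(D+1)\Lambda}$ simplices can occur. A given heavy simplex occurs only if no sampled function crosses it. This has probability at most $(1-\delta)^\mu\le2^{-\delta\mu}$. By (3.1) and a union bound over simplices, links and iterations, no heavy simplex ever occurs, except with probability at most $2^{-s-1}$.

If none occurs, the final total weight at each link is at most

$$2^\Lambda(1+\delta)^I\le2^\Lambda e^{\Lambda/2}<2^{2\Lambda}.$$

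Hence no weight was doubled $2\Lambda$ times. ∎

**Lemma 3.** If $I=s^{O(1)}$, the algorithm makes $s^{O(d)}$ solver calls. For fixed $d$, the submitted regions have polynomial length and the remaining work takes expected time polynomial in $s$.

*Proof.* We have $\mu=s^{O(1)}$, so each partition has $s^{O(d)}$ simplices. In each iteration a block needs at most one call per pair of simplices. By Cramer's rule all vertices have polynomial length, independently of the iteration. The region (3.3) is obtained by eliminating one variable from $O(d)$ linear conditions. The test (3.2) is a linear system in fixed dimension.

It remains to sample without listing $\mathcal H$. A function crosses a relatively open simplex exactly when it is positive at one vertex and negative at another. Therefore $w_e(h)$ depends only on the signs of $h$ at the at most $I(D+1)$ vertices of previously selected simplices.

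These signs divide the coefficient space $\mathbb R^{D+1}$ into polynomially many regions, which can be listed in polynomial time. Count the members of $\mathcal H$ in each region by [2]. Strict inequalities become weak ones after clearing denominators. Choose a region with probability proportional to its count times its weight. Then choose a uniform integer point in it by bisecting the coordinates and counting again. Each random choice has rational probabilities of polynomial length. ∎

**Theorem 1.** Fix $d$, let $s\ge\ell$, and take $I=12s^2\Lambda$. With any solver, the algorithm returns a lower bound on $z^*$, using $s^{O(d)}$ calls and expected polynomial extra time. If the solver settles some cut system of value $z$ and length at most $s$, the returned bound is at least $z$ with probability at least $1-2^{-s}$.

*Proof.* Lemmas 1 and 3 give the first assertion. For the second, fix such a cut system and attach a function to each link:

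$$\varphi_n=\psi_n,\qquad\varphi_{(n,j)}=\psi_{m_1}+\dots+\psi_{m_j}.$$

The relevant partition is $\Sigma_{a(n)}$ in the first case and $\Sigma_n$ in the second. Let $E_e=\{(x,\theta):\theta\ge\varphi_e(x)\}$.

Let $\mathcal T_e$ consist of the affine functions that define this partition, together with $\theta-\varphi_e(x)$ for each finite piece of $\varphi_e$. Then $|\mathcal T_e|\le2s$. Multiply these functions by the product of all denominators in the cut system. Their coefficients become integers of absolute value at most $s2^s$, so we may assume $\mathcal T_e\subset\mathcal H$.

Call a simplex of link $e$ *clean* if no member of $\mathcal T_e$ crosses it. The states of a clean simplex lie in one region of the partition. Moreover, the simplex is either contained in $E_e$ or disjoint from it.

Suppose that all simplices selected in an iteration are clean. We show $\kappa_e\subset E_e$ by induction in the order of step 2.

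*Case a.* The simplex contains a point with $\theta=0=\varphi_e(x)$. It meets $E_e$, so it is contained in $E_e$.

*Case b.* Take a solution of (3.2). By induction, $\theta'\ge\varphi_{(n,j-1)}(x)$ and $\theta''\ge\psi_{m_j}(x)$. Adding these shows that $\kappa_e$ meets $E_e$, so it is contained in $E_e$.

*Case c.* Let $\kappa'$ be the support of $\kappa_n$. Let $\sigma$ and $\sigma'$ be the regions containing the states of $\kappa_n$ and $\kappa'$. Suppose that $\kappa_n$ misses $E_n$. For all $(x,\theta)\in\kappa_n$ and $(x',\theta')\in\kappa'$, the induction hypothesis gives

$$(\theta-\theta')+\Psi_n(x')\le\theta<\psi_n(x).$$

Thus $R(\kappa_n,\kappa')\subset R(n,\sigma,\sigma')$, and the solver answered "empty". This contradicts the choice of $\kappa'$ as a support.

At the root we obtain $\kappa_\rho\subset\{\theta\ge z\}$, and so $\zeta\ge z$.

Consequently, every iteration with $\zeta<z$ has a pair $(e,h)$ such that $h\in\mathcal T_e$ crosses $\kappa_e$. There are at most $6s^2$ pairs. On the event of Lemma 2, each serves in fewer than $2\Lambda$ iterations. Fewer than $12s^2\Lambda=I$ iterations can therefore have $\zeta<z$. ∎

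## 4. EXAMPLE

We use a variant of Jeroslow's problem [17]. For odd $T\ge3$, let $a_t=2+2^{-t-1}$ and consider

$$\min|x_T-T|,\qquad x_0=0,\quad x_t=x_{t-1}+a_ty_t,\quad y_t\in\{0,1\},\quad t=1,\dots,T.$$

This is a chain with $d=1$ and states in $[0,3T]$. Block $T+1$ pays the cost.

Put $\beta_k=\sum_{i=1}^k2^{-i-1}<1/2$. A sum of $k$ distinct coefficients lies in $[2k,2k+\beta_k]$, and the right endpoint is attained. Hence

$$z^*=1-\beta_{(T-1)/2}>1/2.$$

### 4.1. Convexification of the recourse function

Take blocks 1 and 2 as the master problem. The convex hull of its states is $[0,a_1+a_2]$. The recourse function vanishes at a point of $(1/2,1]$ and at a point of $(5/2,3]$. Every affine cut valid on that hull is therefore nonpositive at the feasible state $a_1=9/4$.

The bound never exceeds zero, so the exactness asserted in [8] needs additional hypotheses. Describing the recourse function exactly is also expensive, since it has at least $\binom{T-2}{(T-1)/2}$ isolated zeros in this interval.

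### 4.2. Branch and bound without decomposition

If at most $(T-1)/2$ variables are fixed, the linear relaxation can still reach $x_T=T$. A tree proving a positive bound thus needs at least $2^{(T+1)/2}$ leaves.

### 4.3. Resolution by the proposed algorithm

Let $S_t=\bigcup_{k=0}^t[2k,2k+\beta_k]$. Set $\psi_{t+1}=z^*$ on $S_t$ and $\psi_{t+1}=-\infty$ elsewhere.

For $k<t$ we have $\beta_k+2^{-t-1}\le\beta_{k+1}$, so $S_{t-1}+\{0,a_t\}\subset S_t$. Also $|x-T|\ge z^*$ on $S_T$. This is a valid cut system of value $z^*$ and length $O(T^3)$. Each violation region is refuted with at most one branching. By Theorem 1, the algorithm proves the exact bound with high probability in time polynomial in $T$, without being given the intervals.

## 5. BRANCH AND BOUND

We now compare the algorithm with methods that branch freely on variables, both inside and outside the decomposition.

### 5.1. Certificates

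An *inner tree* for a polytope $P_n$ and a region $R$ branches on disjunctions $y_j\le k$ or $y_j\ge k+1$, with $j\in J_n$ and $k\in\mathbb Z$. At each leaf, no point of $P_n$ satisfies both the branching constraints and $(x,x',c_ny)\in R$. The branching variable need not be fractional. An inner tree for $R$ is also one for every subregion.

In an *outer tree*, each branching belongs to some block $b$ and adds a constraint to that block. It is either a variable disjunction as above, or a state disjunction $g(x')\le0$ or $g(x')\ge0$ with $g$ rational affine. Let $P_n^v$ be the polytope of block $n$ at node $v$.

A *certificate* of value $z$ is an outer tree with the following data at each leaf $v$:

- a cut system of value $z$;
- an inner tree for $(P_n^v,R)$, for every block $n$ and each of its violation regions $R$.

Its *length* is the number of bits needed to write all of this. The next lemma shows that ordinary B&B produces certificates.

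**Lemma 4.** Suppose the linear relaxation at an outer node $v$ is infeasible or has value at least $z$. Then there is a cut system of value $z$ at $v$ whose inner trees all have one leaf. Its length is polynomial in the lengths of $z$ and the restricted problem.

*Proof.* If some $P_b^v$ is empty, use $+\infty$ for the nonroot blocks on the path from $\rho$ to $b$, and $-\infty$ for the other nonroot blocks.

Otherwise give each block its own copy of the incoming state and dualize the copy equations. Linear programming duality gives multipliers $\lambda_n$ of polynomial length, with $\lambda_\rho=0$, such that $\sum_n\omega_n\ge z$, where

$$\omega_n=\min_{P_n^v}\Big(c_ny-\lambda_nx+\sum_{m\in C(n)}\lambda_mx'\Big).$$

For $n\ne\rho$, let $\psi_n(x)$ be $\lambda_nx$ plus the sum of $\omega_m$ over the subtree of $n$. Then $c_ny+\Psi_n(x')\ge\psi_n(x)$ on $P_n^v$ for every $n$. ∎

In particular, enumeration gives every feasible problem a certificate of value $z^*$. It gives every infeasible problem one of value $U+1$.

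**Remark 1.** The usual nested Benders methods also produce certificates, provided their subproblems are solved by variable branching. With the cuts of [13,22,24], or those of [1] with a polyhedral norm, each cut comes with a tree that derives it from earlier cuts of the children.

Take $\psi_n$ to be the maximum of all cuts for $n$. Partition each state space by the breakpoints of the cuts and the differences of their pieces. On each region one cut is largest, and the auxiliary binary variables that model the cuts can be fixed. The tree of the largest cut then restricts to an inner tree. For fixed $d$, the resulting length is polynomial in the length of the run.

Dual decomposition [7] supplies an outer tree with affine cuts at its leaves. An outer constraint on a state is passed to the children by setting their cuts to $-\infty$ where it fails.

### 5.2. Removal of the outer tree

**Proposition 1.** Suppose $(P)$ has a certificate of value $z$ and length at most $s$, where $s\ge\ell$. Then it has a single cut system of value $z$ and length $s^{O(d)}$ in which every violation region has an inner tree with at most $s$ leaves.

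*Proof.* We define functions $\psi_m^v$ at every outer node $v$. At a leaf, use the given cut system. Suppose $v$ has children $v_0,v_1$ and its branching belongs to block $b$. Put

$$
\psi_m^v=
\begin{cases}
\min(\psi_m^{v_0},\psi_m^{v_1})&\text{if $m$ lies on the path from $\rho$ to $b$, endpoints included},\\
\max(\psi_m^{v_0},\psi_m^{v_1})&\text{otherwise}.
\end{cases}
\tag{5.1}
$$

Then $\psi_\rho^v\equiv z$ at every node.

For each block $n$, collect three kinds of affine functions from the whole certificate:

- those defining the partitions $\Sigma_n$;
- those used in state disjunctions of $n$;
- the differences of any two finite pieces belonging to the same child of $n$.

There are $O(s^2)$ of them. Their sign patterns partition $\mathbb R^d$ into $s^{O(d)}$ regions. Call this partition $\Sigma_n^*$, and keep the trivial partition for the incoming state of the root.

On each region, every leaf function for a child $m$ is a single piece, and any two of them are ordered in the same way throughout the region. By induction, each $\psi_m^v$ agrees there with one leaf function. The functions at the outer root thus form a cut system of length $s^{O(d)}$.

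Fix $n$, $\sigma\in\Sigma^*_{a(n)}$ and $\sigma'\in\Sigma_n^*$. Let $R^v$ be the region (2.3) for the functions $\psi^v$. Let $N_v$ be the total number of leaves in all given inner trees at or below $v$. We claim that $(P_n^v,R^v)$ has an inner tree with at most $N_v$ leaves.

At an outer leaf, $R^v$ lies in one of the given violation regions, so the claim holds. At any other node there are three cases.

*Case 1: $n=b$.* Formula (5.1) takes the minimum for $n$ and the maximum for all its children. Thus $R^v\subset R^{v_0}\cap R^{v_1}$. For a variable disjunction, make the same branching and attach the two inductive trees. For a state disjunction, all of $\sigma'$ satisfies one of the two constraints, and the tree of that side suffices.

*Case 2: $n$ is a proper ancestor of $b$.* Exactly one child $m$ of $n$ lies on the path to $b$. Choose $i$ with $\psi_m^v=\psi_m^{v_i}$ on $\sigma'$. The other children take maxima and $n$ takes the minimum, so $R^v\subset R^{v_i}$. Since $P_n^v=P_n^{v_i}$, the tree for $v_i$ suffices.

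*Case 3: $n$ is off the path.* Choose $i$ with $\psi_n^v=\psi_n^{v_i}$ on $\sigma$. All children of $n$ take maxima. Again $R^v\subset R^{v_i}$ and $P_n^v=P_n^{v_i}$.

This proves the claim. At the outer root, $N_v\le s$. ∎

### 5.3. Outline of the solver

The following is the recursion of [3,14], with bisection added for general integer variables. Fix a block and a region $R$. Let $B$ be a box of integer bounds on the variables in $J_n$. The procedure $\operatorname{Refute}(B,i)$ repeats two steps at most $2^i$ times, and reports failure if it has not succeeded.

**Step 1. (Test.)** If no point of $P_n$ within $B$ has $(x,x',c_ny)\in R$, report success.

**Step 2. (Tighten.)** If $i>0$, process each $j\in J_n$, with current bounds $l_j,u_j$.

Bisect on $k$ using the calls $\operatorname{Refute}(B\cap\{y_j\le k\},i-1)$. Count $k=l_j-1$ as a success and $k=u_j+1$ as a failure. This finds a success $k$ followed by a failure $k+1$. Replace $B$ by $B\cap\{y_j\ge k+1\}$.

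Tighten the upper bound in the same way. Report success as soon as $B$ becomes empty.

**Lemma 5.** For every $N\ge2$ there is a solver that answers "empty" whenever an inner tree with at most $N$ leaves exists. It solves $(\ell N)^{O(\log N)}$ linear systems per call.

*Proof.* By induction on $i$, the procedure discards no feasible integer point. Its successes are therefore correct.

Let $\tau(B)$ be the least number of leaves of an inner tree within $B$. Shrinking $B$ cannot increase $\tau$. We prove by induction on $i$ that the procedure succeeds when $\tau(B)\le2^i$. If $\tau(B)=1$, step 1 succeeds.

Otherwise consider the first branching of a smallest tree. One side, say $y_j\le k^*$, has at most $2^{i-1}$ leaves. When step 2 reaches $j$, all calls with $k\le k^*$ succeed by induction. The box therefore becomes empty or is restricted to $y_j\ge k^*+1$. In the latter case $\tau$ decreases by at least one. Hence $2^i$ repetitions suffice.

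The number $L_i$ of linear systems satisfies $L_0=1$ and $L_i\le2^i(1+O(\ell^2)L_{i-1})$. Take $i=\lceil\log_2N\rceil$. ∎

### 5.4. Branch and bound within the decomposition algorithm

**Theorem 2.** Fix $d$. There is a randomized algorithm that receives only $(P)$ and outputs a sequence of lower bounds on $z^*$. If $(P)$ has a certificate of value $z$ and length at most $s$, where $s\ge\ell$, a bound of at least $z$ appears within expected time $s^{O(\log s)}$. If the number of integer variables per block is bounded by a constant, the expected time is polynomial in $s$.

*Proof.* Run phases with guesses $\hat s=\ell,2\ell,4\ell,\dots$. In each phase apply Theorem 1 with length parameter $\hat s^{cd}$, where $c\ge1$ is an integer large enough for Proposition 1. Use the solver of Lemma 5 with $N=\hat s$. A phase takes expected time $\hat s^{O(\log\hat s)}$.

Once $\hat s\ge s$, this solver settles the cut system of Proposition 1, because inner trees remain valid on subregions. The phase then fails with probability at most $2^{-\hat s}$. Summing the expected costs of the phases gives $s^{O(\log s)}$.

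For the last assertion, use Lenstra's algorithm [19] as an exact solver. It solves mixed integer linear problems with a fixed number of integer variables in polynomial time. Strict inequalities are handled by maximizing a common slack. Each phase now takes expected polynomial time. ∎

The theorem also applies to problems that are not presented in blocks.

**Corollary 1.** Consider bounded rational problems

$$\min\{cy:Ay=b,\ l\le y\le u,\ y_j\in\mathbb Z\ \ (j\in J)\}$$

in which $A$ has a fixed number of rows. Suppose a B&B tree with $N$ leaves proves a bound, or infeasibility, by variable branching and linear relaxations. Then one algorithm, which is not given the tree, proves the same in expected time polynomial in $N$ and the input length.

*Proof.* Form a chain with one block per variable. Block $j$ imposes $x'=x+A_jy_j$, and the last block also imposes $x'=b$. Take state bounds large enough to be redundant.

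Let $z$ be the least relaxation value at a leaf, or $U+1$ if all leaves are infeasible. By Lemma 4, the tree gives a certificate of value $z$ whose length is polynomial in $N$ and the input. Apply the second part of Theorem 2. ∎

The algorithm does not construct a small B&B tree for the original problem. Its proof consists of the partitions and the backward pass.

Finding a solution requires an additional hypothesis, because a satisfiable formula with zero cost has a trivial certificate of its optimal value. A short proof of uniqueness is enough.

**Corollary 2.** Fix $d$, and let $y^*$ be the integer part of an optimal solution of $(P)$. For each integer variable, consider the two problems obtained by adding $y_j\le y_j^*-1$ or $y_j\ge y_j^*+1$. Suppose each has a certificate of value greater than $z^*$ and length at most $s$, where $s\ge\ell$. Then an optimal solution can be found and proved optimal within the time bounds of Theorem 2.

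*Proof.* In each phase, determine every integer variable by bisection. For a threshold $k$, compute bounds for the two problems with $y_j\le k$ and $y_j\ge k+1$, and keep the side with the smaller bound. The side containing $y_j^*$ has bound at most $z^*$. The other side inherits a given certificate, so its bound exceeds $z^*$ once the guess is large enough, except with exponentially small probability.

Next solve the linear problem in the continuous variables. Stop if its value equals the bound computed for $(P)$ in that phase.

It remains to see that $(P)$ has a certificate of value $z^*$ and length polynomial in $s$. Branch successively to fix the integer variables at $y^*$. Attach the given certificates to the side branches, with their values lowered to $z^*$. Use Lemma 4 at the last leaf. ∎

## 6. NESTED DECOMPOSITION WITH SHARED CUTS

For stagewise independent data, the scenario tree can be exponentially larger than the input. We now avoid expanding it.

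Stage 1 contains only the root. Each later stage contains one block $m$ per outcome, with rational probabilities $p_m$ summing to one within the stage. Every block of stage $t+1$ is a child of every block of stage $t$. The objective is the expected total cost, and $\ell$ is the length of this compact description.

The number $U$ now bounds the states and the sum, over the stages, of the largest absolute block cost. States can be rescaled, so only the costs need determine $U$.

A *shared cut system* has one partition per stage and one function $\psi_m$ per block. In (2.3), $\Psi_n$ becomes $\sum_mp_m\psi_m$, summed over the next stage. Call the system *bounded* if $|\psi_m|\le U$ on $[-U,U]^d$ for every block, including the root.

### 6.1. Outline of the method

Keep one link per block. Use a single chain of links $(t,0),\dots,(t,k_t)$ per stage, where $k_t$ is the number of blocks of stage $t+1$, and is zero for the last stage. There are again fewer than $3s$ links. In (3.2), replace $\theta'+\theta''$ by $\theta'+p_{m_j}\theta''$.

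The forward pass now samples a path. From the current block of stage $t$, follow supports to select a simplex at every link $(t,j)$ and at every block of stage $t+1$. Continue from block $m$ with probability $p_m$. This selects one simplex per link.

Lemmas 2 and 3 are unchanged. Lemma 1 follows by applying its proof to the states and conditional expected costs of a feasible policy.

### 6.2. Convergence proof

**Theorem 3.** Fix $d$, let $s\ge\ell$, and put $K=78s^4$ and $I=16sK\Lambda$. The modified algorithm returns a valid lower bound, using $s^{O(d)}$ calls and expected polynomial extra time. If the solver settles a bounded shared cut system of value $z$ and length at most $s$, the returned bound is at least $z-U/s$ with probability at least $1-2^{-s}$.

*Proof.* Define $\varphi_e$ as in Theorem 1, with probability weights in the partial sums. The *deficit* of a point at link $e$ is $\varphi_e(x)-\theta$, which lies in $[-2U,2U]$. Let $\gamma(\kappa)$ be its supremum on a simplex $\kappa$. Put $\eta=U/(6s^2)$.

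Let $\mathcal T_e$ contain the functions defining the partition and, for each piece of $\varphi_e$, the functions

$$\varphi_e(x)-\theta-i\eta,\qquad i\in\mathbb Z,\quad|i|\le12s^2.$$

There are at most $26s^3$ functions per link, and hence at most $K$ in total. Clearing denominators gives coefficients of absolute value at most $18s^38^s\le2^{8s}$. Thus we may assume $\mathcal T_e\subset\mathcal H$.

Define clean simplices as before. On a clean simplex the deficit varies by at most $\eta$.

Suppose the forward pass is at block $n$ of stage $t$, and that $\kappa_n$ and all $\kappa_{(t,j)}$ are clean. Rules (a) and (b) give

$$\gamma(\kappa_{(t,0)})\le\eta,\qquad
\gamma(\kappa_{(t,j)})\le\gamma(\kappa_{(t,j-1)})+p_{m_j}\gamma(\kappa_{m_j})+\eta.$$

We also have $\gamma(\kappa_n)\le\gamma(\kappa_{(t,k_t)})+\eta$. Otherwise all pairs of points in these two simplices would satisfy $\psi_n(x)-\theta>\Psi_n(x')-\theta'$. Their region (3.3) would then lie in a violation region, contradicting rule (c). Combining the inequalities gives

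$$\gamma(\kappa_n)\le\sum_mp_m\gamma(\kappa_m)+(k_t+2)\eta.\tag{6.1}$$

Condition on the backward pass. Let $\pi(n,\kappa_n)$ be the probability that the cleanliness assumption fails at this or a later stage of the forward pass. Backward induction gives

$$\gamma(\kappa_n)\le2U\,\pi(n,\kappa_n)+\eta\sum_{t'\ge t}(k_{t'}+2).$$

Indeed, if the assumption fails at stage $t$, use $\gamma\le2U$. If it holds, use (6.1).

At the root, $\gamma(\kappa_\rho)=z-\zeta$, and the last term is at most $3s\eta=U/(2s)$. Hence an iteration with $\zeta<z-U/s$ selects a simplex that is not clean with probability greater than $1/(4s)$.

Call an iteration *useful* if it selects such a simplex or has $\zeta\ge z-U/s$. Conditional on the past, each iteration is useful with probability at least $1/(4s)$. The number of useful iterations therefore dominates a binomial variable of mean $4K\Lambda$. By Chernoff's bound it is at least $2K\Lambda$, except with probability at most $e^{-K\Lambda/2}\le2^{-s-1}$.

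On the event of Lemma 2, fewer than $2K\Lambda$ iterations select a simplex that is not clean. Some useful iteration must then have $\zeta\ge z-U/s$. ∎

Taking $s\ge1/\varepsilon$ gives error at most $\varepsilon U$. No continuity of the recourse functions is needed. Appendix B shows that the error cannot be removed in polynomial time unless NP = RP.

## 7. CONCLUSIONS

For bounded problems on an explicit tree with fixed state dimension, choosing perturbation regions and piecewise affine cuts costs only a polynomial overhead over the best choice that a given solver settles. Outer branching can be absorbed into the cuts at polynomial cost. The only superpolynomial factor in Theorem 2 comes from finding a small tree inside one block. It disappears when blocks have a bounded number of integer variables.

The exponents are large, and no claim of practical efficiency is made. The certificates of Theorem 2 do not include general cutting planes inside the blocks or cuts that depend on the whole history. A binary expansion of the state increases $d$, so it is also outside the fixed-dimensional comparison.

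## 8. REFERENCES

[1] S. Ahmed, F.G. Cabral and B.F.P. da Costa, *Stochastic Lipschitz dynamic programming*, Mathematical Programming 191, 755-793 (2022).

[2] A.I. Barvinok, *A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed*, Mathematics of Operations Research 19, 769-779 (1994).

[3] P. Beame and T. Pitassi, *Simplified and improved resolution lower bounds*, Proceedings of FOCS, 274-282 (1996).

[4] J.G. Benade and J.N. Hooker, *Optimization bounds from the branching dual*, arXiv:1908.07584 (2019).

[5] J.F. Benders, *Partitioning procedures for solving mixed-variables programming problems*, Numerische Mathematik 4, 238-252 (1962).

[6] H. Brönnimann and M.T. Goodrich, *Almost optimal set covers in finite VC-dimension*, Discrete and Computational Geometry 14, 463-479 (1995).

[7] C.C. Carøe and R. Schultz, *Dual decomposition in stochastic integer programming*, Operations Research Letters 24, 37-45 (1999).

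[8] S. Cerisola and A. Ramos, *A finite Benders decomposition algorithm for mixed integer problems. Resolution through parametric branch and bound*, manuscript, Universidad Pontificia Comillas.

[9] E. Clarke, O. Grumberg, S. Jha, Y. Lu and H. Veith, *Counterexample-guided abstraction refinement*, Proceedings of CAV, 154-169 (2000).

[10] K.L. Clarkson, *A randomized algorithm for closest-point queries*, SIAM Journal on Computing 17, 830-847 (1988).

[11] K.L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM 42, 488-499 (1995).

[12] A. Del Pia, *Two-stage mixed-integer quadratic programming in polynomial time*, arXiv:2611.14837 (2026).

[13] H. Deng and W. Xie, *On the ReLU Lagrangian cuts for stochastic mixed integer programming*, arXiv:2411.01229 (2024).

[14] A. Ehrenfeucht and D. Haussler, *Learning decision trees from random examples*, Information and Computation 82, 231-246 (1989).

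[15] M. Gläser and M.E. Pfetsch, *On computing small variable disjunction branch-and-bound trees*, Mathematical Programming 206, 145-173 (2024).

[16] M. Gläser and M.E. Pfetsch, *Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation*, Optimization Online (2023).

[17] R.G. Jeroslow, *Trivial integer programs unsolvable by branch-and-bound*, Mathematical Programming 6, 105-109 (1974).

[18] N. van der Laan and W. Romeijnders, *A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models*, Operations Research 72, 2190-2214 (2024).

[19] H.W. Lenstra, *Integer programming with a fixed number of variables*, Mathematics of Operations Research 8, 538-548 (1983).

[20] J. Matoušek, *Lectures on Discrete Geometry*, Springer (2002).

[21] P. Pudlák, *Lower bounds for resolution and cutting plane proofs and monotone computations*, Journal of Symbolic Logic 62, 981-998 (1997).

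[22] T.K. Ralphs and A. Hassanzadeh, *A generalization of Benders' algorithm for two-stage stochastic optimization problems with mixed integer recourse*, COR@L Technical Report 14T-005 (2014).

[23] S. Zhang and X.A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Mathematical Programming 196, 935-985 (2022).

[24] J. Zou, S. Ahmed and X.A. Sun, *Stochastic dual dynamic integer programming*, Mathematical Programming 175, 461-502 (2019).

## APPENDIX A. NUMBER OF SOLVER CALLS

**Theorem 4.** Consider an algorithm that sees the blocks only through the solver and always returns a valid lower bound. Suppose that, with probability at least $1/2$, it reaches the value of any settled cut system of length at most $s$. For every integer $q\ge\max(d,2)$, there is $s=O(q^5)$ for which it needs at least $q^{d/2}/2$ calls in the worst case, even with two blocks.

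*Proof.* The argument uses the standard dimension count for inner products. Put $\Gamma=\{0,\dots,q-1\}^d$ and $j=\lceil d/2\rceil$. An affine subspace of dimension $i$ contains at most $q^i$ points of $\Gamma$, because it projects injectively onto some $i$ coordinates.

If $A\subset\Gamma$ has more than $q^{j-1}$ points, its differences therefore span a space of dimension at least $j$. Applying the same count to the orthogonal complement gives, for uniform $\alpha\in\Gamma$,

$$\Pr[\alpha\cdot p\text{ is constant over }p\in A]\le q^{-j}.\tag{A.1}$$

Let the root offer any state in $[0,q]^d$ at zero cost. Let its only child have graph

$$G=\{(x,0,1):x\in[0,q]^d\}.$$

Then $z^*=1$. Calls for the root are answered exactly. For a region submitted for the child, write $A(R)=\{p\in\Gamma:(p,0,0)\in R\}$, and define two kinds of solver.

- Solver $\mathcal S_0$ answers "empty" exactly when $R\cap G=\emptyset$ and $|A(R)|\le q^{j-1}$.
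- Solver $\mathcal S_\alpha$ also answers "empty" when $R\cap G=\emptyset$ and $\alpha\cdot p$ is constant on $A(R)$.

Partition the state space into the slabs $k\le\alpha\cdot x<k+1$, for $0\le k\le dq^2$, and the two remaining halfspaces. Use the constant cut 1 on every region. This system has value 1 and length $O(d^2q^2\log q)=O(q^5)$, and $\mathcal S_\alpha$ settles it.

Suppose the algorithm always makes at most $M<q^j/2$ calls. Fix its random choices and run it with $\mathcal S_0$. The child regions declared empty contain at most $Mq^{j-1}<q^d$ of the points $(p,0,0)$ with $p\in\Gamma$. Some such point is in none of them.

Adding that point to $G$, which takes one binary variable, leaves every answer correct and makes the optimum zero. The returned bound is therefore at most zero.

By (A.1), the run with $\mathcal S_\alpha$ differs from this run with probability at most $Mq^{-j}<1/2$ over $\alpha$. Averaging over the algorithm's random choices, there is an $\alpha$ for which it reaches the bound 1 with probability less than $1/2$. This is a contradiction. ∎

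## APPENDIX B. EXACT BOUNDS WITH SHARED CUTS

**Proposition 2.** Unless NP = RP, no randomized polynomial time algorithm has the guarantee of Theorem 3 with $z$ in place of $z-U/s$. This holds for $d=1$ and a polynomial time solver.

*Proof.* Take a formula in conjunctive normal form with $k$ variables. The root sends state zero. Each of the next $k$ stages has two equally likely outcomes $\xi\in\{0,1\}$ and imposes $x'=2x+\xi$ at zero cost.

The last block writes its incoming state in binary, using $k$ binary variables. For each clause $C$ it has a variable $u_C\ge0$, bounded above by one minus each literal of $C$. It minimizes $w\in[0,1]$ subject to $w+\sum_Cu_C\ge1$. Its cost is 1 if the digits satisfy the formula, and zero otherwise. Thus an unsatisfiable formula gives $z^*=0$.

Suppose there is a satisfying assignment. Let $b_i$ be the integer formed by its first $i$ digits, with $b_0=0$. Define the cuts as follows.

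- The block that appends the correct $i$-th digit has cut $2^{i-k}$ at $b_{i-1}$, and zero elsewhere.
- The other block of that stage has cut zero.
- The last block has cut 1 at $b_k$, and zero elsewhere.

This is a bounded shared cut system of value $2^{-k}$ and polynomial length.

Use the solver that branches from the most significant digit downwards, with a limit of $k+1$ leaves. All violation regions but one are refuted by their linear relaxation. The exception belongs to the last block and fixes $x=b_k$. There, each wrong digit makes the relaxation infeasible, and the correct digits force $w=1$. So the solver settles the system.

An algorithm with the exact guarantee would return a positive bound with high probability for satisfiable formulas, and never for unsatisfiable ones. This would put satisfiability in RP. ∎
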